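\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\lai}[2]{{\ell_{#1}(#2)}}
\newcommand{\zeroun}{\left]0,1\right[}
\newcommand{\rzeroun}{\left]0,1\right]}
\setlist[enumerate,1]{label={\rm(\roman*)},itemsep=0pt}
\setlist[enumerate,2]{label={\rm(\alph*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
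\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily A Short Geometric Convergence Proof for Block
Updates\\ in Composite Fixed Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Combettes and Glaudin proved that a composite fixed point problem
involving averaged operators can be solved by reevaluating only
some of the operators at each step. Their analysis goes through the
theory of concentrating arrays. We give a short, self-contained
proof of their whole theorem, including iteration-dependent
operators, summable errors, and weak, strong, and linear
convergence. It rests on one elementary fact: if a convex
combination of points of a ball is close to the boundary sphere,
then it is close to each of the points that carry a definite
weight. The same argument shows that the residuals are square
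summable, and it extends to uniformly convex Banach spaces.
\end{abstract}

\section{Introduction}

In this paper, $\HH$ stands for a real Hilbert space,
$\scal{\cdot}{\cdot}$ for its scalar product, $\|\cdot\|$ for its
norm, and $\Id$ for its identity. Given $\alpha\in\zeroun$, we call
$T\colon\HH\to\HH$ $\alpha$-averaged when
$T=(1-\alpha)\Id+\alpha R$ for some nonexpansive (i.e.,
$1$-Lipschitzian) operator $R$ \cite{Bail78}. Our subject is the
method devised by Combettes and Glaudin \cite{CG} for the following
problem.

\begin{problem}
\label{prob:1}
Given an integer $m\geq 1$, weights $\omega_1,\ldots,\omega_m$ in
$\rzeroun$ that add up to $1$, and averaged operators
$T_0,\ldots,T_m$ from $\HH$ to $\HH$, find $x\in\HH$ such that
$x=T_0(\sum_{i=1}^m\omega_iT_ix)$.
\end{problem}

This format underlies the method of alternating projections
\cite{Chen59}, the method of alternating resolvents \cite{Baus05},
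and forward-backward splitting \cite{Comb04}. These methods
evaluate every operator at every step. Schemes that evaluate only a
block of them are classical when the operators have a common fixed
point \cite{Baus96,Comb01}. In \cite{CG}, that requirement is
removed by storing the last output of each operator. In the
simplest case, the iteration reads
\begin{equation}
\label{e:simple}
x_{n+1}=T_0\Bigg(\sum_{i=1}^m\omega_iT_ix_{\lai{i}{n}}\Bigg),
\end{equation}
where $\lai{i}{n}\in\{n-K+1,\ldots,n\}$ is the last step at which
$T_i$ was evaluated and $K$ is a fixed integer. The main result,
\cite[Theorem~3.2]{CG}, also allows for errors and for operators
that vary with $n$.

The proof in \cite{CG} has several layers. Certain triangular
arrays are shown, by contradiction, to be concentrating
\cite[Proposition~2.3]{CG}. The block rule is encoded in such an
array \cite[Example~2.4]{CG}. Quasi-Fej\'er monotonicity is extended
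to these arrays with the help of a summability theorem
\cite[Lemma~2.2]{CG}. This extension is applied to the distances to
a solution, and then to an expansion of their squares which carries
the errors and three families of remainders. Lastly, the remainders
are recombined. We know of no other proof of the full statement.
The survey \cite{Comb21} quotes the stationary case from \cite{CG}.
The related results on asynchronous iterations in
\cite{Elsn92,Tsen90}, on a delay-tolerant proximal gradient method
in \cite{Mish20}, and on averaging inequalities in \cite{Pros20}
are finite-dimensional.

We replace all these layers with a single use of the parallelogram
identity. To see the idea in the case of \eqref{e:simple}, take the
smallest closed ball centered at a given solution that contains
$x_{n-K+1},\ldots,x_n$. By averagedness, each of the next $K$
iterates is a convex combination of points of this ball in which
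every $x_{\lai{i}{n}}$ has a weight bounded below independently of
$n$. Since the radii decrease to a limit, the farthest of these $K$
iterates is almost on the boundary sphere when $n$ is large. It is
therefore close to every $x_{\lai{i}{n}}$. This yields all the
asymptotic regularity properties at once. The convergence of the
distances to a solution, which has to be established first in
\cite{CG}, comes out as a by-product.

The ingredients have precedents. The maximum over a sliding window
is a standard tool for delayed iterations
\cite{Feyz23,Mish20,Tsen90}. It also appears in the proof of
\cite[Proposition~2.3]{CG}, which is the argument closest to ours:
there, the weight of one term of a scalar sequence is followed
through $K-1$ steps. Related scalar results are found in
\cite{Cops70,Pros20}. Deriving asymptotic regularity from the
rotundity of a ball goes back to Krasnosel'ski\u{\i} \cite{Kras55}
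and Schaefer \cite{Scha57}, and absorbing errors into the tail of
their series is a familiar device for quasi-Fej\'er sequences. The
last steps are also known: we use Opial's argument \cite{Opia67}
for weak convergence, and essentially that of \cite{CG,Mish20} for
linear convergence. Our contribution is to follow the weights on
the vectors themselves, through the operators as well as through
the iterations, which removes the need for both the scalar theory
and the expansion of the squares.

Section~\ref{sec:2} contains the geometric lemma, and
Section~\ref{sec:3} the theorem and its proof. Two further
consequences of the argument are drawn in Section~\ref{sec:4}.

\medskip
\noindent
{\bfseries Notation.}
We write $\NN=\{0,1,\ldots\}$ and $\Fix T$ for the set of fixed
points of $T$. For vectors, the arrow $\to$ indicates strong
convergence. The word ``decreasing'' is meant in the wide sense.

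\section{Chains in a ball}
\label{sec:2}

\begin{definition}
\label{d:chain}
Let $\theta\in\zeroun$ and $r\geq 0$. A finite sequence
$(p_0,\ldots,p_N)$ in $\HH$ is a \emph{$(\theta,r)$-chain} with $N$
links if
\begin{equation}
\|p_0\|\leq r\quad\text{and}\quad
(\forall k\in\{0,\ldots,N-1\})\quad
\|p_{k+1}-\theta p_k\|\leq(1-\theta)r.
\end{equation}
\end{definition}

In other words, $p_{k+1}$ is a convex combination of $p_k$, with
weight $\theta$, and of a point of norm at most $r$. A chain
remains one when $r$ is increased, and two $(\theta,r)$-chains can
be joined when the second starts where the first ends.

\begin{lemma}
\label{l:chain}
Every $(\theta,r)$-chain $(p_0,\ldots,p_N)$ satisfies
\begin{equation}
(\forall k\in\{0,\ldots,N\})\quad
\theta^N\|p_k-p_N\|^2\leq r^2-\|p_N\|^2.
\end{equation}
\end{lemma}
\begin{proof}
By induction, all the terms have norm at most $r$, which settles
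the case $k=N$. Let $k<N$ and set $\sigma=\theta^{N-k}$. The vector
$p_N-\sigma p_k=\sum_{j=k}^{N-1}\theta^{N-1-j}(p_{j+1}-\theta p_j)$
has norm at most $(1-\sigma)r$. Hence $p_N=\sigma p_k+(1-\sigma)b$,
where $\|b\|\leq r$. Since $p_k-p_N=(1-\sigma)(p_k-b)$ and
$\theta^N\leq\sigma$, we get
\begin{align}
\theta^N\|p_k-p_N\|^2
&\leq\sigma(1-\sigma)\|p_k-b\|^2\nonumber\\
&=\sigma\|p_k\|^2+(1-\sigma)\|b\|^2-\|p_N\|^2
\leq r^2-\|p_N\|^2,
\end{align}
as claimed.
\end{proof}

\section{Convergence of block updates for Problem~\ref{prob:1}}
\label{sec:3}

The hypotheses and the conclusions below are those of
\cite[Assumption~3.1 and Theorem~3.2]{CG}. The set $I_n$ lists the
operators evaluated at step $n$, and $e_{i,n}$ is the error made in
evaluating the $i$th one.

\begin{assumption}
\label{a:1}
The sets $(I_n)_{n\in\NN}$ are nonempty subsets of
$\{1,\ldots,m\}$, and $K\geq 1$ is an integer such that any $K$
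consecutive ones cover $\{1,\ldots,m\}$. For $n\geq K-1$ and
$i\in\{1,\ldots,m\}$, we put
\begin{equation}
\lai{i}{n}=\max\big\{k\in\{n-K+1,\ldots,n\}~\big|~i\in I_k\big\}.
\end{equation}
The vectors $(e_{i,n})_{0\leq i\leq m,\,n\in\NN}$ of $\HH$ are such
that
\begin{equation}
\label{e:err}
\sum_{n\geq K-1}\Bigg(\|e_{0,n}\|+
\sum_{i=1}^m\|e_{i,\lai{i}{n}}\|\Bigg)<+\infty.
\end{equation}
\end{assumption}

\begin{theorem}
\label{t:1}
In Problem~\ref{prob:1}, let Assumption~\ref{a:1} be in force and
fix $\varepsilon\in\zeroun$. For $n\in\NN$ and
$i\in\{0\}\cup I_n$, let $T_{i,n}\colon\HH\to\HH$ be
$\alpha_{i,n}$-averaged, where $0<\alpha_{i,n}<1/(1+\varepsilon)$.
Assume that
\begin{equation}
\label{e:fix}
(\forall n\geq K-1)\quad
\varnothing\neq\Fix\Bigg(T_0\circ\sum_{i=1}^m\omega_iT_i\Bigg)
\subset\Fix\Bigg(T_{0,n}\circ\sum_{i=1}^m\omega_i
T_{i,\lai{i}{n}}\Bigg).
\end{equation}
Starting from arbitrary points $x_0,t_{1,-1},\ldots,t_{m,-1}$ in
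$\HH$, define
\begin{equation}
\label{e:algo}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
t_{i,n}=
\begin{cases}
T_{i,n}x_n+e_{i,n},&\text{if}\;\;i\in I_n;\\
t_{i,n-1},&\text{if}\;\;i\in\{1,\ldots,m\}\smallsetminus I_n
\end{cases}\\[4mm]
x_{n+1}=T_{0,n}\Bigg(\displaystyle\sum_{i=1}^m\omega_it_{i,n}\Bigg)
+e_{0,n}.
\end{array}
\right.
\end{array}
\end{equation}
Then, for every solution $x$ to Problem~\ref{prob:1} and all $i$
and $j$ in $\{1,\ldots,m\}$, we have:
\begin{enumerate}
\item
\label{t:i}
The sequence $(x_n)_{n\in\NN}$ is bounded.
\item
\label{t:ii}
$x_{\lai{i}{n}}-T_{i,\lai{i}{n}}x_{\lai{i}{n}}
+T_{i,\lai{i}{n}}x-x\to 0$.
\item
\label{t:iii}
$T_{i,\lai{i}{n}}x_{\lai{i}{n}}-T_{j,\lai{j}{n}}x_{\lai{j}{n}}
-T_{i,\lai{i}{n}}x+T_{j,\lai{j}{n}}x\to 0$.
\item
\label{t:iv}
$x_{\lai{i}{n}}-x_n\to 0$.
\item
\label{t:v}
$x_n-T_{0,n}(\sum_{k=1}^m\omega_kT_{k,\lai{k}{n}}x_n)\to 0$.
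\item
\label{t:vi}
If all the weak sequential cluster points of $(x_n)_{n\in\NN}$ are
solutions, then:
\begin{enumerate}
\item
\label{t:via}
The sequence has a weak limit, which is a solution.
\item
\label{t:vib}
The convergence is strong as soon as some subsequence converges
strongly.
\end{enumerate}
\item
\label{t:vii}
Assume that all the errors vanish and that there are
$\rho_0,\ldots,\rho_m$ in $\rzeroun$, not all equal to $1$, such
that $T_{k,n}$ is $\rho_k$-Lipschitzian whenever $n\geq K-1$ and
$k\in\{0\}\cup I_n$. Then $x$ is the only solution and $x_n\to x$
linearly.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $\theta=\min\{\varepsilon/(1+\varepsilon),\omega_1,\ldots,
\omega_m\}\in\left]0,1/2\right[$. Each operator $T$ applied in
\eqref{e:algo} has the form $(1-\alpha)\Id+\alpha R$, with $R$
nonexpansive and $0<\alpha\leq 1-\theta$. Thus $T$ is nonexpansive
and
\begin{equation}
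\label{e:lip}
T-\theta\Id=(1-\theta-\alpha)\Id+\alpha R\quad
\text{is $(1-\theta)$-Lipschitzian}.
\end{equation}
For $n\geq K-1$ and $1\leq i\leq m$, define
\begin{equation}
\label{e:def}
\begin{aligned}
u_{i,n}&=x_{\lai{i}{n}}-x,
&y_n&=\textstyle\sum_{j=1}^m\omega_jT_{j,\lai{j}{n}}x_{\lai{j}{n}},\\
v_{i,n}&=T_{i,\lai{i}{n}}x_{\lai{i}{n}}-T_{i,\lai{i}{n}}x,\qquad
&\eta_n&=\|x_{n+1}-T_{0,n}y_n\|,\\
v_n&=\textstyle\sum_{j=1}^m\omega_jv_{j,n},
&d_n&=\textstyle\max_{n-K<k\leq n}\|x_k-x\|.
\end{aligned}
\end{equation}
Since $t_{i,n}=T_{i,\lai{i}{n}}x_{\lai{i}{n}}+e_{i,\lai{i}{n}}$, we
have $\eta_n\leq\|e_{0,n}\|+\sum_{i=1}^m\|e_{i,\lai{i}{n}}\|$, so
that $(\eta_n)_{n\geq K-1}$ is summable by \eqref{e:err}. Moreover,
\eqref{e:fix} gives $x=T_{0,n}(y_n-v_n)$. Hence, by
nonexpansiveness,
\begin{equation}
\label{e:ball}
\|v_{i,n}\|\leq\|u_{i,n}\|\leq d_n,\quad\|v_n\|\leq d_n,
\quad\text{and}\quad\|x_{n+1}-x\|\leq\|v_n\|+\eta_n.
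\end{equation}
It follows that $d_{n+1}\leq d_n+\eta_n$. Therefore,
\begin{equation}
\label{e:r}
r_n=d_n+2\sum_{k\geq n}\eta_k\quad
\text{decreases to some}\;\lambda\geq 0,\quad\text{and}\quad
d_n\to\lambda.
\end{equation}
Next, \eqref{e:lip}, \eqref{e:ball}, and the inequality
$\theta\leq\omega_i$ yield
\begin{equation}
\label{e:links}
\begin{aligned}
\|v_{i,n}-\theta u_{i,n}\|
&\leq(1-\theta)\|u_{i,n}\|\leq(1-\theta)d_n,\\
\|v_n-\theta v_{i,n}\|
&\leq(\omega_i-\theta)\|v_{i,n}\|
+\textstyle\sum_{j\neq i}\omega_j\|v_{j,n}\|\leq(1-\theta)d_n,\\
\|x_{n+1}-x-\theta v_n\|
&\leq\|T_{0,n}y_n-T_{0,n}(y_n-v_n)-\theta v_n\|+\eta_n
\leq(1-\theta)d_n+\eta_n.
\end{aligned}
\end{equation}
As $2(1-\theta)\geq 1$, this shows that
\begin{equation}
\label{e:chain}
(u_{i,n},\,v_{i,n},\,v_n,\,x_{n+1}-x)\quad
\text{is a $(\theta,d_n+2\eta_n)$-chain}.
\end{equation}
Let $S_n$ be the set of all the terms of these $m$ chains. When $i$
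lies in the nonempty set $I_n$, we have $\lai{i}{n}=n$ and the
chain starts at $x_n-x$. In particular, $x_n-x\in S_n$.

Now pick $k_n\in\{n+1,\ldots,n+K\}$ such that $q_n=x_{k_n}-x$ has
norm $d_{n+K}$. For every $k>n$, \eqref{e:chain} provides a chain
with three links from $x_k-x$ to $x_{k+1}-x$. In addition,
$d_k+2\eta_k\leq r_k\leq r_n$ for every $k\geq n$. Hence, by
joining chains, we can prolong each chain in \eqref{e:chain} to a
$(\theta,r_n)$-chain that ends at $q_n$ and has $3(k_n-n)\leq 3K$
links. Lemma~\ref{l:chain} and \eqref{e:r} then give
\begin{equation}
\label{e:key}
\delta_n=\max_{p\in S_n}\|p-q_n\|
\leq\theta^{-3K/2}\sqrt{r_n^2-d_{n+K}^2}\to 0.
\end{equation}

\ref{t:i}:
This follows from the convergence of $(d_n)_{n\geq K-1}$.

\ref{t:ii}--\ref{t:iv}:
The vectors in question are $u_{i,n}-v_{i,n}$, $v_{i,n}-v_{j,n}$,
and $u_{i,n}-(x_n-x)$. Each is a difference of two points of $S_n$,
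so its norm is at most $2\delta_n$.

\ref{t:v}:
Likewise, $\|x_n-x_{n+1}\|\leq 2\delta_n$. Inserting $x_{n+1}$ and
$T_{0,n}y_n$, and using nonexpansiveness, we bound the norm of the
vector in \ref{t:v} by
\begin{equation}
\label{e:res}
\|x_n-x_{n+1}\|+\eta_n+\sum_{k=1}^m\omega_k\|x_{\lai{k}{n}}-x_n\|
\leq 4\delta_n+\eta_n\to 0.
\end{equation}

\ref{t:vi}:
Since $\|(x_n-x)-q_n\|\leq\delta_n$ and
$\|q_n\|=d_{n+K}\to\lambda$, the sequence $(\|x_n-x\|)_{n\in\NN}$
converges, and this holds for every solution $x$. Let $y$ and $z$
be weak sequential cluster points of $(x_n)_{n\in\NN}$. Both are
solutions, so
\begin{equation}
2\scal{x_n}{y-z}=\|x_n-z\|^2-\|x_n-y\|^2+\|y\|^2-\|z\|^2
\end{equation}
converges. Hence $\scal{y}{y-z}=\scal{z}{y-z}$, that is, $y=z$. The
bounded sequence $(x_n)_{n\in\NN}$ therefore converges weakly to a
solution $z$, which proves \ref{t:via}. In \ref{t:vib}, the
convergent sequence $(\|x_n-z\|)_{n\in\NN}$ has a subsequence that
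tends to $0$, whence $x_n\to z$.

\ref{t:vii}:
Put $\rho=\rho_0\sum_{k=1}^m\omega_k\rho_k\in\zeroun$. Here
$\eta_n=0$, so $d_n=r_n$ decreases. If $n\geq 2K-2$, all the
indices $\lai{k}{n}$ are at least $K-1$ and thus
\begin{equation}
\label{e:contr}
\|x_{n+1}-x\|\leq\rho_0\|v_n\|
\leq\rho_0\sum_{k=1}^m\omega_k\rho_k\|u_{k,n}\|\leq\rho d_n.
\end{equation}
Hence $d_{n+K}\leq\rho d_n$ for $n\geq 2K-2$, and consequently
$d_{lK+K-1}\leq\rho^{l-1}d_{K-1}$ for every $l\in\NN$. Taking
$l=\lfloor n/K\rfloor$, we obtain
\begin{equation}
\label{e:rate}
(\forall n\in\NN)\quad
\|x_n-x\|\leq\rho^{\lfloor n/K\rfloor-1}d_{K-1}.
\end{equation}
Thus $x_n\to x$ linearly. Since $x$ was an arbitrary solution,
there is only one.
\end{proof}

\begin{remark}
If the Lipschitz bounds in \ref{t:vii} also hold for $n<K-1$, then
\eqref{e:contr} is valid from $n=K-1$ on, and the exponent in
\eqref{e:rate} improves to $\lfloor n/K\rfloor\geq(n-K+1)/K$. This
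gives the explicit estimate found in the proof of
\cite[Theorem~3.2(vii)]{CG}.
\end{remark}

\section{Applications}
\label{sec:4}

The proof of Theorem~\ref{t:1} is complete. We now apply the same
chains to obtain two statements which are not in \cite{CG}. The
notation of that proof is retained.

\subsection{Square summability of the residuals}

\begin{proposition}
In Theorem~\ref{t:1}, the norms of the vectors in
\ref{t:ii}--\ref{t:v} are square summable over $n\geq K-1$.
\end{proposition}
\begin{proof}
Set $s_n=d_n+2\sum_{k=n}^{n+K-1}\eta_k$. The chains used in
\eqref{e:key} involve only steps $k\in\{n,\ldots,n+K-1\}$. For
those, the inequalities $d_{j+1}\leq d_j+\eta_j$ give
$d_k+2\eta_k\leq s_n$. Hence \eqref{e:key} holds with $s_n$ in
place of $r_n$. Since $s_n-d_{n+K}=r_n-r_{n+K}\geq 0$ and
$s_n\leq r_{K-1}$, we get
\begin{equation}
\theta^{3K}\sum_{n\geq K-1}\delta_n^2
\leq 2r_{K-1}\sum_{n\geq K-1}(r_n-r_{n+K})\leq 2Kr_{K-1}^2.
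\end{equation}
Each of the norms in question is at most $4\delta_n+\eta_n$, and
$(\eta_n)_{n\geq K-1}$ is summable.
\end{proof}

\subsection{Uniformly convex spaces}

A Banach space is uniformly convex when the nondecreasing function
\begin{equation}
\Delta\colon[0,2]\to[0,1]\colon t\mapsto
\inf\big\{1-\|a+b\|/2~\big|~\|a\|\leq 1,\;\|b\|\leq 1,\;
\|a-b\|\geq t\big\}
\end{equation}
vanishes only at $0$. Such a space is reflexive. It satisfies
Opial's condition \cite{Opia67} if
$\liminf\|z_n-z\|<\liminf\|z_n-y\|$ whenever $(z_n)_{n\in\NN}$
converges weakly to $z$ and $y\neq z$.

\begin{proposition}
Replace $\HH$ by a uniformly convex real Banach space. Then all the
conclusions of Theorem~\ref{t:1} other than
\ref{t:vi}\ref{t:via} remain true. So does \ref{t:vi}\ref{t:via} if
the space satisfies Opial's condition.
\end{proposition}
\begin{proof}
The scalar product was used only in Lemma~\ref{l:chain} and in
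\ref{t:vi}. In the proof of the lemma, suppose that $r>0$ and
$\theta<1/2$. Writing $p_N=\sigma(p_k+b)+(1-2\sigma)b$ and using
$\|p_k-b\|\geq\|p_k-p_N\|$, we obtain the substitute
\begin{equation}
2\theta^Nr\,\Delta\big(\|p_k-p_N\|/r\big)\leq r-\|p_N\|,
\end{equation}
which is trivially true for $k=N$ as well. If $\lambda>0$, it gives
$2\theta^{3K}\lambda\,\Delta(\delta_n/r_n)\leq r_n-d_{n+K}\to 0$,
and hence $\delta_n\to 0$. If $\lambda=0$, then
$\delta_n\leq 2r_n\to 0$. Items \ref{t:i}--\ref{t:v} and
\ref{t:vii} now follow as before, and so does the convergence of
$(\|x_n-x\|)_{n\in\NN}$ for every solution $x$.

In \ref{t:vi}, a strong cluster point $z$ is a solution, so that
$\|x_n-z\|\to 0$. Finally, under Opial's condition, two distinct
weak sequential cluster points $y$ and $z$ would satisfy
$\lim\|x_n-y\|<\lim\|x_n-z\|<\lim\|x_n-y\|$. Weak convergence
therefore follows from boundedness and reflexivity.
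\end{proof}

\end{document}
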